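\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{exa}{Example}
\DeclareMathOperator{\med}{med}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\W}{\mathcal{W}}

\title{Fuzzy Group Identification and the Meaning of ``Somebody''}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kasher and Rubinstein (1997) showed that a society of three or more agents that must find that somebody is a $J$, and that somebody is not, can satisfy independence and consensus only by following a dictator. With degrees of membership, the word ``somebody'' has many readings. Fioravanti and Tohm\'e examined three of them and found that the conclusion depends on the choice. We ask which feature of a reading is responsible.

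Keeping independence and consensus, we divide all symmetric and monotone readings into three types. The first admits anonymous aggregators, the second admits them exactly when the number of agents is odd, and the third forces a weak form of dictatorship. For readings that are also closed and strictly monotone, we show that anonymous aggregators under the second type coincide with the median on an explicit interval of degrees, and we characterize when the Dictatorial aggregators are the only ones. For these readings we also determine, apart from a borderline case, when a strongly monotone aggregator exists.
\end{abstract}

\section{Introduction}
Suppose that the members of a club grade each other as ``experts'', and agree beforehand that somebody among them is an expert and somebody is not. If the only grades are yes and no, it is clear what they have agreed on. With degrees it is less clear. Must someone be an expert to degree $1$? Is $0.8$ enough? Do two people who are experts to degree $0.5$ amount to ``somebody''? Each fuzzy disjunction, combined with each required level of truth, gives its own answer.

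In the crisp model of Kasher and Rubinstein (1997) (K-R), this agreement has a heavy cost: any aggregator that respects it, follows unanimous opinions and treats each agent's membership separately is dictatorial. Fioravanti and Tohm\'e (2022) (F-T) point out that the agreement has no canonical fuzzy translation. They propose three, and obtain possibility results for some and impossibility results for others.

In this paper we treat the translation itself as the variable. We allow any {\em reading} of ``somebody is a $J$ and somebody is not'' that is symmetric in the agents, monotone in the degrees and correct on crisp sets. Under the Independence and Fuzzy Consensus axioms of F-T, we ask how the available aggregators depend on the reading. The answer is governed by {\em balanced pairs}: pairs of degrees that, by themselves, establish both that somebody is a $J$ and that somebody is not.

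We first divide all readings into three types, by a test that involves only two numbers (Theorem~\ref{types}). Between anonymous aggregation and weak dictatorship there is a type in which anonymity depends on the parity of the society. We then turn to {\em regular} readings, those that are closed and strictly monotone. On an interval of degrees that belong to no balanced pair, every aggregator is a max-min rule given by a committee (Theorem~\ref{rigid}). This yields a characterization of the median on such an interval, with no monotonicity, continuity or ordinality axiom on the aggregator. We also find sharp bounds on how far the outcome can be from a weak dictator's opinion (Theorem~\ref{dict}), and deduce for which regular readings the K-R theorem holds word for word. Finally, we show that balanced pairs decide, outside a borderline case, whether the outcome can respond strictly to every opinion (Theorem~\ref{strong}).

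All these situations occur for one familiar disjunction, the probabilistic sum, as the required level of truth $\theta$ varies in $(0,1)$. Strongly monotone aggregation is possible exactly when $\theta<3/4$. Anonymous aggregation is possible exactly when $\theta\le 3/4$ in even societies, and exactly when $\theta\le 3-\sqrt5$ in odd ones. Above $3-\sqrt5$, one agent dictates on a whole interval of degrees.

Earlier work on fuzzy identification considers particular translations. Alcantud and de Andr\'es Calle (2017) introduce the aggregators that we use and show that fuzziness can circumvent the K-R theorem. Alcantud et al.\ (2019) find a fuzzy dictator in classification problems where each category needs a member of degree above $0.5$. Fioravanti (2024) requires instead that the degrees in each category add up to at least $1$, and obtains weighted means under an additional axiom on sums. Fioravanti et al.\ (2026) keep crisp opinions and allow multiple memberships. The closest work in spirit is Duddy and Piggins (2013), who determine the triangular norms for which many-valued judgments can be aggregated with deductive closure and without veto power. Their constraint and their criterion, the existence of zero divisors, are different from ours.

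Our model is also a case of aggregation of non-binary evaluations, studied for finite sets of positions by Dokow and Holzman (2010), Szegedy and Xu (2015) and Kirousis et al.\ (2015). Our first two types parallel the binary and majority aggregators of the last of these papers. The proof of Theorem~\ref{types} adapts the method of decisive coalitions, used for the K-R theorem by Saporiti (2011). The aggregators of Section 3 are generalized medians (Fung and Fu, 1975; Moulin, 1980). Max-min rules are usually derived from invariance under changes of ordinal scale (see Marichal and Mesiar, 2009), whereas here the reading forces them.

Section 2 introduces readings and axioms. Section 3 is about anonymity, Section 4 about dictatorship and Section 5 about strong monotonicity. Section 6 closes the paper.

\section{Model and axioms}
The set of agents is $N=\{1,\ldots,n\}$, with $n\ge3$ throughout. Agent $i$ has an opinion $p_i\in[0,1]^n$, where $p_i(j)$ is the degree to which she regards $j$ as a $J$. A profile $P$ is the matrix with rows $p_1,\ldots,p_n$. Its column $x^j=(p_1(j),\ldots,p_n(j))$ collects the opinions about $j$. A {\em Fuzzy Collective Identity Function} (FCIF) assigns a membership function $f^P\in[0,1]^n$ to each profile in its domain.

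We write $\one_S$ for the indicator vector of $S\subseteq N$, with $\one=\one_N$, $\zero=\one_\emptyset$, $\one_d=\one_{\{d\}}$ and $\one_{-d}=\one_{N\setminus\{d\}}$. Vectors are compared coordinatewise. Distances are taken in the maximum norm, and interiors are relative to $[0,1]^n$.

A {\em reading} is a pair $R=(U,V)$ of subsets of $[0,1]^n$. The set $U$ contains the membership functions according to which somebody is a $J$, and $V$ those according to which somebody is not. We require that:
\begin{itemize}
\item $U$ and $V$ are invariant under permutations of the coordinates;
\item if $y\le y'$, then $y\in U$ implies $y'\in U$, and $y'\in V$ implies $y\in V$;
\item $\one_S\in U$ iff $S\ne\emptyset$, and $\one_S\in V$ iff $S\neq N$.
\end{itemize}
In particular, a vector with a coordinate equal to $1$ is in $U$, and one with a coordinate equal to $0$ is in $V$. Let $\mathbf F_R=U\cap V$, and let $\mathbf P_R$ be the set of profiles with all their rows in $\mathbf F_R$.

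A reading is {\em regular} if $U$ and $V$ are closed and are strictly monotone in the following sense: whenever $y\le y'$ and $y\ne y'$, $y\in U$ implies that $y'$ is interior to $U$, and $y'\in V$ implies that $y$ is interior to $V$.

\begin{exa}
The three readings of F-T are the following, where $0<\alpha<1$.
\begin{itemize}
\item $R^{*}$: $U=\{\max y=1\}$ and $V=\{\min y=0\}$.
\item $R^{**}$: $U=\{\max y\ge\alpha\}$ and $V=\{\min y\le\alpha\}$.
\item $R^{***}$: $U=\{y\ne\zero\}$ and $V=\{y\ne\one\}$.
\end{itemize}
They look only at the extreme degrees and are not regular. In the next two families the evidence from different agents accumulates, and the readings are regular.
\begin{itemize}
\item The {\em product} reading at level $\theta\in(0,1)$:
$$U=\Big\{1-\prod_j(1-y_j)\ge\theta\Big\},\qquad V=\Big\{1-\prod_jy_j\ge\theta\Big\}.$$
\item The {\em Yager} reading with exponent $q>0$, which for $q=1$ is that of \L ukasiewicz logic:
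$$U=\Big\{\sum_jy_j^q\ge1\Big\},\qquad V=\Big\{\sum_j(1-y_j)^q\ge1\Big\}.$$
\end{itemize}
\end{exa}

We use the following axioms. All but the last are taken from F-T.
\begin{itemize}
\item \textbf{Fuzzy Consensus} (FC): $\min x^j\le f^P(j)\le\max x^j$ for all $P$ and $j$.
\item \textbf{Independence} (I): $f^P(j)$ depends only on the column $x^j$.
\item \textbf{Fuzzy Independence} (FI) at level $\alpha$: whether $f^P(j)\ge\alpha$ depends only on the set $\{i:p_i(j)\ge\alpha\}$.
\item \textbf{Fuzzy Monotonicity} (FMON): raising one entry of $x^j$ does not lower $f^P(j)$.
\item \textbf{Fuzzy Strong Monotonicity} (FSMON): raising one entry of $x^j$ strictly raises $f^P(j)$.
\item \textbf{Anonymity}: permuting the rows of $P$ does not change $f^P$.
\end{itemize}
A FCIF is {\em admissible} for $R$ if it maps $\mathbf P_R$ into $\mathbf F_R$ and satisfies FC and I. The {\em Dictatorial} FCIFs, $f^P=p_d$ for a fixed $d$, are always admissible. The {\em Democratic} FCIF, which averages the rows, need not be. We call $d$ a {\em weak dictator} if $p_d(j)=1$ and $p_d(k)=0$ always imply $f^P(j)>f^P(k)$. An anonymous admissible FCIF has no weak dictator, since otherwise two agents with opposite opinions would both be weak dictators.

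We abbreviate
$$U(s,t)\iff(s,t,0,\ldots,0)\in U,\qquad V(s,t)\iff(s,t,1,\ldots,1)\in V,$$
and define $U(s,t,c)$ and $V(s,t,c)$ in the same way. Thus $U(s,t)$ says that two agents with degrees $s$ and $t$ suffice for somebody to be a $J$, whatever the other degrees are. The pair $(s,t)$ is {\em balanced} if both $U(s,t)$ and $V(s,t)$ hold. The pairs $(0,1)$ and $(1,0)$ are always balanced.

\begin{lem}\label{basic}
An admissible FCIF has the form $f^P(j)=f_j(x^j)$, where $f_j$ is defined on all of $[0,1]^n$ and $\min x\le f_j(x)\le\max x$. It is anonymous iff every $f_j$ is symmetric, and it satisfies FSMON iff every $f_j$ is strictly increasing in each variable. Moreover, for distinct agents $j,k,l$ and columns $x,y,z$:
\begin{itemize}
\item[(a)] If $U(x_i,y_i)$ for all $i$, then $U(f_j(x),f_k(y))$. The same holds for $V$, and hence for balanced pairs.
\item[(b)] Suppose that for each $i$ we have $U(x_i,y_i,z_i)$, and also $z_i=0$ or $V(x_i,y_i)$. Then $U(f_j(x),f_k(y),f_l(z))$.
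\end{itemize}
\end{lem}
\begin{proof}
Any profile with a column $\zero$ and a column $\one$ is in $\mathbf P_R$. As $n\ge3$, a given column can therefore be varied freely, which proves the first statements. For (b), and for (a) in the case of $U$, set the remaining columns equal to $\zero$. Every row is then in $U\cap V$, and by FC the remaining agents get degree $0$. For $V$, set the remaining columns equal to $\one$.
\end{proof}

The {\em dual} of $(U,V)$ is the reading $(\one-V,\one-U)$. The functions $f_j$ are admissible for a reading iff the functions $1-f_j(\one-x)$ are admissible for its dual. We use this symmetry whenever we argue ``by duality''.

\section{Anonymity}
We say that a reading is of
\begin{itemize}
\item \textbf{Type 1} if some pair $(t,t)$ is balanced;
\item \textbf{Type 2} if it is not of Type 1, but some balanced pair $(a,b)$ with $a<b$ satisfies $U(a,a,a)$ and $V(b,b,b)$;
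\item \textbf{Type 3} otherwise.
\end{itemize}

A {\em committee} is a family $\W$ of subsets of $N$ that contains $N$, does not contain $\emptyset$ and is closed under supersets. It defines the max-min rule
$$\mu_\W(x)=\max_{S\in\W}\min_{i\in S}x_i.$$
A committee is {\em strong} if it contains exactly one of $S$ and $N\setminus S$, for every $S$. In that case any two of its members intersect, $\{i:x_i\le\mu_\W(x)\}\in\W$, and $\mu_\W(\one-x)=1-\mu_\W(x)$. The {\em dictatorial} committee $\{S:d\in S\}$ is strong and gives $x_d$. For odd $n$, the committee of majorities is strong and gives the median.

For $a\le b$, we define the {\em Clipped} FCIF by taking every $f_j$ equal to
$$C_{a,b,\W}(x)=\med\big(\min x,\ \max x,\ \med(a,b,\mu_\W(x))\big).$$
It moves the committee's verdict to the nearest point of $[a,b]$, and then to the nearest point allowed by FC. Since it is built from minima, maxima and constants, it is continuous and satisfies FMON and FI at every level.

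\begin{lem}\label{clip}
Let $(a,b)$ be balanced, with $a\le b$, and let $\W$ be strong. Then $C_{a,b,\W}$ is admissible in each of these cases: (i) $a=b$; (ii) $\W$ is dictatorial; (iii) $U(a,a,a)$ and $V(b,b,b)$.
\end{lem}
\begin{proof}
FC and I are clear. Let $y$ be the outcome at $P\in\mathbf P_R$. By duality it suffices to show that $y\in U$. Call $j$ {\em large} if $\max x^j\ge a$. Then $y_j\ge a$ if $j$ is large, and $y_j=\max x^j$ otherwise.

If there is a $j$ such that no agent other than $j$ is large, take $i$ with $p_i(j)=\min x^j$. Then $y\ge p_i$, so $y\in U$. We may thus assume that at least two agents are large. If some $y_j\ge b$, another coordinate of $y$ is at least $a$, and $U(a,b)$ gives $y\in U$. This settles (i).

Suppose now that $y_j<b$ for all $j$. Since $y_j\ge\min\{\mu_\W(x^j),b\}$, we get $y_j\ge\mu_\W(x^j)$ for all $j$. In case (ii) this means $y\ge p_d$. In case (iii), if at least three agents are large, then $U(a,a,a)$ gives $y\in U$. If only $j$ and $k$ are large, the coalitions $\{i:p_i(j)\le\mu_\W(x^j)\}$ and $\{i:p_i(k)\le\mu_\W(x^k)\}$ are in $\W$. They have a common member $i$, and $y\ge p_i$.
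\end{proof}

\begin{teo}\label{types}
Let $R$ be any reading.
\begin{enumerate}
\item If $R$ is of Type 1, there is an anonymous admissible FCIF.
\item If $R$ is of Type 2, there is an admissible FCIF without a weak dictator. There is an anonymous one if, and only if, $n$ is odd.
\item If $R$ is of Type 3, every admissible FCIF has a weak dictator.
\end{enumerate}
The FCIFs in 1 and 2 can be chosen to be continuous and to satisfy FMON and FI at every level.
\end{teo}
\begin{proof}
For Type 1 take $C_{t,t,\W}(x)=\med(\min x,\max x,t)$. For Type 2 take $C_{a,b,\W}$, where $\W$ consists of the coalitions containing at least two of the agents $1,2,3$. For every $d$ it sends $\one_d$ to $a$ and $\one_{-d}$ to $b>a$, so it has no weak dictator. If $n$ is odd, the committee of majorities gives an anonymous FCIF. All of these are admissible by Lemma~\ref{clip}.

For the remaining claims, fix an admissible FCIF for a reading that is not of Type 1. Let
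$$H=\{t:U(t,t)\},\qquad L=\{t:V(t,t)\}.$$
These are disjoint intervals with $1\in H$ and $0\in L$, so $L$ lies below $H$. By monotonicity,
\begin{equation}\label{HL}
U(s,t)\Rightarrow\max\{s,t\}\in H,\qquad V(s,t)\Rightarrow\min\{s,t\}\in L.
\end{equation}
Hence every balanced pair has one member in $H$ and the other in $L$.

For $j\ne l$ the pair $(f_j(\one_S),f_l(\one_{N\setminus S}))$ is balanced, by Lemma~\ref{basic}(a). So for distinct $j,k,l$,
$$f_j(\one_S)\in H\iff f_l(\one_{N\setminus S})\in L\iff f_k(\one_S)\in H.$$
The family $\W=\{S:f_j(\one_S)\in H\}$ is therefore independent of $j$. It contains $N$ and exactly one of any two complementary sets, and $f_j(\one_S)\in L$ for $S\notin\W$. If $S\in\W$ and $x\ge\one_S$, Lemma~\ref{basic}(a) gives $U(f_j(x),f_l(\one_{N\setminus S}))$. By (\ref{HL}) and duality,
\begin{equation}\label{dec}
S\in\W,\ x\ge\one_S\ \Rightarrow\ f_j(x)\in H,\qquad S\notin\W,\ x\le\one_S\ \Rightarrow\ f_j(x)\in L.
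\end{equation}
In particular $\W$ is a strong committee. If the FCIF is anonymous, membership in $\W$ depends only on size. A set of size $n/2$ would then be in $\W$ iff its complement is, so $n$ is odd. This proves 2.

Suppose that $\W$ is not dictatorial. A strong committee that contains a singleton is dictatorial, so a minimal member of $\W$ can be split into two nonempty sets $S_1,S_2$. Together with its complement $S_3$, they partition $N$ into three sets outside $\W$. Put
$$a=\max_{j,\ S\notin\W}f_j(\one_S)\in L,\qquad b=\min_{j,\ S\in\W}f_j(\one_S)\in H.$$
Taking complements of the sets at which these values are attained, we see that $b$ forms a balanced pair with a degree at most $a$, and $a$ with a degree at least $b$. The first fact gives $U(a,b)$ and the second $V(a,b)$. Lemma~\ref{basic}(b), applied to $\one_{S_1},\one_{S_2},\one_{S_3}$, gives $U(a,a,a)$, and duality gives $V(b,b,b)$. Thus $R$ is of Type 2.

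For Type 3 it follows that $\W=\{S:d\in S\}$ for some $d$. By (\ref{dec}), $f_j(x)\in H$ when $x_d=1$, and $f_j(x)\in L$ when $x_d=0$. So $d$ is a weak dictator.
\end{proof}

\textit{Remark about the domain:} the negative parts of this proof use only profiles in which every row has a $0$ and a $1$. So Theorem~\ref{types} also holds for FCIFs $\mathbf P_{R'}\to\mathbf F_R$, for any reading $R'$ with $\mathbf F_{R'}\subseteq\mathbf F_R$. Only the type of the reading imposed on the outcome matters.

\begin{exa}\label{FT}
The readings $R^{**}$ and $R^{***}$ are of Type 1, since $(\alpha,\alpha)$ is balanced. If $\min y\le\alpha$ is replaced by $\min y<\alpha$, then $R^{**}$ becomes of Type 3. The reading $R^*$ is also of Type 3, but it admits FCIFs that are not Dictatorial, such as
$$f_j(x)=x_d+x_d(1-x_d)\Big(\frac{x_1+\cdots+x_n}{n}-x_d\Big).$$
\end{exa}
This example qualifies Theorem 3 in the arXiv version of F-T. The impossibility for $R^{**}$ needs the strict inequality used in its proof. Also, under FC and I, dictatorship for $R^*$ has to be understood in a weaker sense than $f^P=p_d$. We now ask when the stronger conclusion holds.

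\section{Dictatorship}
From here on readings are regular. Define
$$u(s)=\min\{t:U(s,t)\},\qquad v(s)=\max\{t:V(s,t)\}.$$
Both functions are nonincreasing. The function $u$ is lower semicontinuous because $U$ is closed. It is upper semicontinuous because $(s,t,0,\ldots,0)$ is interior to $U$ for $t>u(s)$. So $u$ is continuous, and by duality so is $v$.

The pair $(s,t)$ is balanced iff $u(s)\le t\le v(s)$. The degrees that belong to no balanced pair thus form the open set $\{s:v(s)<u(s)\}\subseteq(0,1)$. We call the closure $[a,b]$ of one of its components a {\em gap}. By continuity, each endpoint of a gap has a unique partner in a balanced pair:
$$a'=u(a)=v(a),\qquad b'=u(b)=v(b).$$
These differ, since $a'\ge u(s)>v(s)\ge b'$ for $a<s<b$.

The next lemma shows that a third agent can be used to test whether a degree reaches a given value.

\begin{lem}\label{test}
Let $[a,b]$ be a gap and $t\in[0,b]$. There is $c\in[0,1]$, with $c=0$ if $t=b$, such that $U(s,b',c)$ holds iff $s\ge t$.
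\end{lem}
\begin{proof}
Let $c$ be the least number with $U(t,b',c)$. It exists because $U$ is closed and $U(t,b',1)$ holds, and it is $0$ if $t=b$. Suppose that $U(s,b',c)$ for some $s<t$. Then $(t,b',c,0,\ldots,0)$ is interior to $U$, so minimality forces $c=0$. But then $(s',b')$ is balanced whenever $\max\{s,a\}<s'<b$, contrary to the definition of a gap.
\end{proof}

\begin{lem}\label{central}
A regular reading that is not of Type 1 has a unique gap $[a,b]$ such that the pair $(a,b)$ is balanced and every balanced pair has one member in $[0,a]$ and the other in $[b,1]$. The reading is of Type 2 iff $U(a,a,a)$ and $V(b,b,b)$.
\end{lem}
\begin{proof}
The intervals $L$ and $H$ are closed and disjoint, so some $t_0$ lies strictly between them. By (\ref{HL}), every balanced pair has one member strictly on each side of $t_0$. Hence $t_0$ is interior to a gap $[a,b]$, and every balanced pair has one member in $[0,a]$ and the other in $[b,1]$. In particular $a'\ge b$ and $b'\le a$, which give $V(a,b)$ and $U(a,b)$. Two gaps with these properties would contain each other. The last claim follows from the monotonicity of $U$ and $V$.
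\end{proof}
We call this the {\em central gap}. For it, $a'=b$ and $b'=a$.

\begin{teo}\label{rigid}
Let $[a,b]$ be a gap of a regular reading. For every admissible FCIF there is a committee $\W$ such that
$$f_j(x)=\mu_\W(x)\qquad\mbox{for all $j\in N$ and all $x\in[a,b]^n$.}$$
If the gap is central, $\W$ is strong.
\end{teo}
\begin{proof}
For $S\subseteq N$, let $x_S$ be the column equal to $b$ on $S$ and to $a$ elsewhere. Let $x'_S$ be equal to $b'$ on $S$ and to $a'$ elsewhere. For $j\ne k$ the pair $(f_j(x_S),f_k(x'_S))$ is balanced, and by FC its first member lies in $[a,b]$. So this pair is $(a,a')$ or $(b,b')$. Comparing two agents with a third, we see that
$$\W=\{S:f_j(x_S)=b\}=\{S:f_k(x'_S)=b'\}$$
does not depend on $j$ or $k$. By FC, $N\in\W$ and $\emptyset\notin\W$.

Let $x\in[a,b]^n$, $S\in\W$ and $t=\min_{i\in S}x_i$, and take $c$ from Lemma~\ref{test}. Consider the columns $x$, $x'_S$ and $c\one_S$. For $i\in S$ we have $U(x_i,b',c)$ and $V(x_i,b')$. For $i\notin S$ we have $U(x_i,a',0)$. Lemma~\ref{basic}(b) gives $U(f_j(x),b',f_l(c\one_S))$, and $f_l(c\one_S)\le c$ by FC. Hence $U(f_j(x),b',c)$, that is, $f_j(x)\ge t$. Together with the dual statement, this gives
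\begin{equation}\label{two}
f_j(x)\ge\min_{i\in S}x_i\ \ \mbox{ if }S\in\W,\qquad f_j(x)\le\max_{i\notin S}x_i\ \ \mbox{ if }S\notin\W.
\end{equation}

The first inequality, applied to $x_T$ with $T\supseteq S$, shows that $\W$ is closed under supersets. It also gives $f_j(x)\ge\mu_\W(x)$. The set $\{i:x_i>\mu_\W(x)\}$ is not in $\W$, so the second inequality gives $f_j(x)\le\mu_\W(x)$.

If the gap is central, then $x'_S=x_{N\setminus S}$ and $b'=a$. So $S\in\W$ iff $N\setminus S\notin\W$.
\end{proof}

\begin{coro}\label{median}
Let $R$ be regular and of Type 2, with central gap $[a,b]$. The restrictions of admissible FCIFs to columns in $[a,b]^n$ are exactly the rules $\mu_\W$ with $\W$ strong. An anonymous admissible FCIF gives each agent the median of the opinions about her, whenever these all lie in $[a,b]$.
\end{coro}
\begin{proof}
On $[a,b]^n$ we have $C_{a,b,\W}=\mu_\W$, so the first claim follows from Theorem~\ref{rigid} and Lemmas~\ref{clip} and~\ref{central}. A strong committee in which membership depends only on size consists of the majorities.
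\end{proof}

For Type 3 we need no restriction on the column.

\begin{teo}\label{dict}
Let $R$ be regular and of Type 3, with central gap $[a,b]$. For every admissible FCIF there is an agent $d$ such that
$$\min\{x_d,b\}\le f_j(x)\le\max\{x_d,a\}\qquad\mbox{for all $j\in N$ and all $x\in[0,1]^n$.}$$
In particular $f^P(j)=p_d(j)$ whenever $p_d(j)\in[a,b]$. For each value of $x_d$, each bound is attained by some admissible FCIF at some column.
\end{teo}
\begin{proof}
Let $d$ be the agent found in the proof of Theorem~\ref{types}. Put $y=a\one_d+\one_{-d}$ and $y'=b\one_d$. We first show that
\begin{equation}\label{ends}
f_j(y)=a\quad\mbox{and}\quad f_j(y')=b\qquad\mbox{for all }j.
\end{equation}
By Lemma~\ref{central}, $U(a,a,a)$ or $V(b,b,b)$ fails. Since (\ref{ends}) is its own dual, we may assume that $U(a,a,a)$ fails.

Let $j,k,l$ be distinct. The degree $f_l(\one_{-d})$ lies in $L$ and belongs to a balanced pair, so it is at most $a$. By FC, $f_j(a\one_d)\le a$. The columns $a\one_d$, $y'$, $\one_{-d}$ have rows $(a,b,0)$ and $(0,0,1)$, so Lemma~\ref{basic}(b) gives $U(a,f_k(y'),a)$. Hence $f_k(y')>a$. The pair $(f_j(y),f_k(y'))$ is balanced by Lemma~\ref{basic}(a), so Lemma~\ref{central} gives $f_j(y)\le a$ and $f_k(y')\ge b$. FC gives the reverse inequalities, and (\ref{ends}) follows.

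Now let $x$ be any column, let $t=\min\{x_d,b\}$, and take $c$ from Lemma~\ref{test}, recalling that $b'=a$. Consider the columns $x$, $y$, $c\one_d$. In row $d$ we have $U(x_d,a,c)$. Moreover $V(x_d,a)$ holds if $x_d\le b$, and $c=0$ otherwise. The other rows are $(x_i,1,0)$. Lemma~\ref{basic}(b), (\ref{ends}) and FC give $U(f_j(x),a,c)$, so $f_j(x)\ge t$. The upper bound follows by duality.

Finally, the Dictatorial FCIF attains $x_d$. The Clipped FCIF with the dictatorial committee of $d$ attains $a$ if $x_d<a$ and the other entries are $1$. It attains $b$ if $x_d>b$ and the other entries are $0$.
\end{proof}

We can now say when the K-R theorem survives intact.

\begin{coro}\label{exact}
For a regular reading, the Dictatorial FCIFs are the only admissible ones if, and only if, the only balanced pairs are $(0,1)$ and $(1,0)$.
\end{coro}
\begin{proof}
If there are no other balanced pairs, the reading is of Type 3 with central gap $[0,1]$, and Theorem~\ref{dict} applies. Conversely, let $(a,b)\ne(0,1)$ be balanced, with $a\le b$. Neither $(0,0)$ nor $(1,1)$ is balanced, so $a$ or $b$ lies in $(0,1)$. With the dictatorial committee of $d$, the admissible FCIF $C_{a,b,\W}$ sends the crisp columns $\one_{-d}$ and $\one_d$ to $a$ and $b$. So it is not Dictatorial.
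\end{proof}
Regularity cannot be dropped here, as $R^*$ in Example~\ref{FT} shows.

\section{Strong monotonicity}
Clipped FCIFs ignore most changes of opinion. The Democratic FCIF responds to all of them, but it is admissible only under a convexity condition that readings need not meet. The next result shows that no convexity is needed for FSMON, and that outside a borderline case only $u$ and $v$ matter.

\begin{teo}\label{strong}
Let $R$ be regular.
\begin{enumerate}
\item If $u(s)>v(s)$ for some $s$, no admissible FCIF satisfies FSMON.
\item If $u(s)<v(s)$ for all $s\in(0,1)$, there is a continuous and anonymous admissible FCIF that satisfies FSMON.
\end{enumerate}
\end{teo}
\begin{proof}
1. There is a gap $[a,b]$. By Theorem~\ref{rigid}, $f_1(b,a,\ldots,a)$ is $a$ or $b$. FSMON and FC would place it strictly between them.

\medskip
2. We move a Clipped FCIF slightly towards the Democratic one. Low degrees then fall and high degrees rise. We make the displacement so much larger near the middle of the scale that the gain in one column compensates the losses in all the others.

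\medskip
\textit{Step 1: a change of scale.} The functions $u$ and $v$ have unique fixed points $t_u,t_v\in(0,1)$, and $t_u<t_v$ because $v(t_u)>t_u$. Take $t$ strictly between them, so that $u(t)<t<v(t)$. Let $\lambda$ be continuous and strictly decreasing on $[0,t]$, with $\lambda(0)=1$ and $\lambda(t)=(t-u(t))/(v(t)-u(t))$. Then $w=(1-\lambda)u+\lambda v$ is a strictly decreasing continuous map of $[0,t]$ onto $[t,1]$, and $u<w<v$ on $(0,t]$.

Relabel the degrees by the increasing homeomorphism of $[0,1]$ that sends $s$ to $s/(2t)$ and $w(s)$ to $1-s/(2t)$, for $s\in[0,t]$. This preserves regularity and all the properties in the statement. We may therefore assume that, for every $h\in(0,\frac12]$, the vector
$$z_h=(1-h,h,0,\ldots,0)$$
is interior to both $U$ and $U'=\one-V$. Let $\sigma(h)$ be the minimum of $h$ and the distances from $z_h$ to $[0,1]^n\setminus U$ and to $[0,1]^n\setminus U'$. The function $\sigma$ is positive and $1$-Lipschitz.

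\medskip
\textit{Step 2: trading a gain against losses.} There is a nondecreasing $\omega:(0,1]\to(0,1]$ such that, for $p\in U$ and $y\in[0,1]^n$,
\begin{equation}\label{trade}
\big[\,y_k\ge p_k+\gamma\mbox{ for some }k,\ \ y_j\ge p_j-\omega(\gamma)\mbox{ for all }j\,\big]\ \Rightarrow\ y\in U,
\end{equation}
and the same holds for $U'$. To see this, let $K_\gamma$ be the set of $z\in[0,1]^n$ such that $z\ge p$ and $\max_k(z_k-p_k)\ge\gamma$ for some $p\in U$. It is nonempty and compact, it shrinks as $\gamma$ grows, and by regularity it lies in the interior of $U$. Let $\omega(\gamma)$ be half its distance to $[0,1]^n\setminus U$, or the corresponding number for $U'$ if that is smaller. Under the hypothesis of (\ref{trade}), the coordinatewise maximum of $y$ and $p$ is in $K_\gamma$ and is within $\omega(\gamma)$ of $y$. So $y\in U$. We put $\rho(r)=\omega(r/2)$.

\medskip
\textit{Step 3: the displacement.} We construct $\Phi:[0,\frac12]\times[0,1]\to[0,1]$ such that:
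\begin{itemize}
\item[(i)] $\Phi(h,0)=\Phi(0,r)=0$, $\Phi$ is nondecreasing and $\frac12$-Lipschitz in each variable, and it is strictly increasing in $r$ when $h>0$;
\item[(ii)] $\Phi(h,r)\le\min\{\rho(r),\sigma(h)/4\}$ for $h,r>0$;
\item[(iii)] $\Phi(h',r)\le\omega\big(\Phi(h,\frac{\rho(r)}{2n})\big)$ for $h,r>0$ and $0\le h'\le h-\sigma(h)/2$.
\end{itemize}
Let $h_0=\frac12$ and $h_{k+1}=h_k-\sigma(h_k)/10$. This sequence is positive and decreasing, and it tends to $0$ because $\sigma$ is positive and continuous. Choose successively, for $k\ge1$, strictly increasing $2^{-k-1}$-Lipschitz functions $\varphi_k$ on $[0,1]$ with $\varphi_k(0)=0$ and, for $r>0$,
$$\varphi_k(r)\le\min\Big\{\rho(r),\frac{\sigma(h_{k-1})}5\Big\},\qquad\varphi_{k+1}(r)\le\frac{\varphi_k(r)}2,$$
$$\varphi_{k+2}(r)\le\omega\Big((h_k-h_{k+1})\,\varphi_{k+1}\Big(\frac{\rho(r)}{2n}\Big)\Big).$$
This is possible. At each stage the inequalities say that $\varphi_k\le\beta$ for an already determined positive nondecreasing function $\beta$ on $(0,1]$, and we can take $\varphi_k(r)=\int_0^r\min\{\beta(s),2^{-k-1}\}\,ds$. Define
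$$\Phi(h,r)=\sum_{k\ge1}\max\{h-h_k,0\}\,\varphi_k(r).$$
Property (i) is immediate, and $\Phi(h,r)\le\varphi_k(r)$ whenever $h\le h_{k-1}$. Let $h_k<h\le h_{k-1}$. As $\sigma$ is $1$-Lipschitz, $\sigma(h)\ge0.9\,\sigma(h_{k-1})$, which gives (ii). Also $\sigma(h_k)\le1.1\,\sigma(h_{k-1})$, so
$$h-h_{k+1}\le0.21\,\sigma(h_{k-1})<\sigma(h)/2.$$
Any $h'$ as in (iii) is thus below $h_{k+1}$, and $\Phi(h',r)\le\varphi_{k+2}(r)$. Since $\Phi(h,\cdot)\ge(h_k-h_{k+1})\varphi_{k+1}$, (iii) follows.

\medskip
\textit{Step 4: the aggregator.} Extend $\Phi$ by $\Phi(h,-r)=-\Phi(h,r)$, and for $m,s\in[0,1]$ let
$$G(m,s)=m+\Phi(\min\{m,1-m\},\,s-m).$$
By (i), $G$ is continuous, lies between $m$ and $s$, and is nondecreasing in both variables. It is strictly increasing in $s$ when $0<m<1$. Let $M(x)=\med(\min x,\max x,\frac12)$, let $A(x)$ be the arithmetic mean of $x$, and take every $f_j$ equal to
$$f(x)=G(M(x),A(x)).$$
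This FCIF is continuous and anonymous, and satisfies FC and I. Raising an entry of $x$ raises $A$ and does not lower $M$. We have $M(x)\in\{0,1\}$ only for $x\in\{\zero,\one\}$, so $M$ lies in $(0,1)$ before or after the change. Hence FSMON holds. Finally, $f(\one-x)=1-f(x)$.

\medskip
\textit{Step 5: admissibility.} Let all the rows of $P$ be in $U$, and let $y_j=f(x^j)$. We show that $y\in U$. The same argument applies to $U'$, and then the identity $f(\one-x)=1-f(x)$ gives the claim for $V$.

Write $M_j=M(x^j)$ and $r_j=\max x^j-\min x^j$, and assume without loss of generality that $M_1$ is the largest $M_j$. Call column $j$ {\em low} if $M_j<\frac12$. For a low column $M_j=\max x^j$, and so
\begin{equation}\label{low}
y_j\ge\max x^j-\Phi(M_j,r_j)\ge\min x^j+r_j/2.
\end{equation}

Suppose that column $1$ is not low. If $M_1=1$, then $y_1=1$ and $y\in U$. Otherwise put $h=1-M_1\in(0,\frac12]$ and $m=h-\sigma(h)/2$. If $M_j\ge m$ for some $j\ne1$, then (i) and (ii) give
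$$y_1\ge1-h-\tfrac14\sigma(h),\qquad y_j\ge G(m,A(x^j))\ge m-\Phi(h,1)\ge h-\tfrac34\sigma(h),$$
and $y\in U$ by the definition of $\sigma$. So we may assume that either all columns are low, or $\frac12\le M_1<1$ and
\begin{equation}\label{far}
M_j<h-\sigma(h)/2\qquad\mbox{for all }j\ne1.
\end{equation}
In both situations every column other than the first is low. Let $r=r_k$ be the largest of the numbers $r_j$ among the low columns. There are three cases.
\begin{itemize}
\item $r=0$. Take $i$ with $p_i(1)=\min x^1$. Then $y\ge p_i$, so $y\in U$.
\item $r>0$, and column $1$ is low or $r_1\le\rho(r)$. Take $i$ with $p_i(k)=\min x^k$. By (\ref{low}), $y_k\ge p_i(k)+r/2$. Also $y_j\ge p_i(j)-\rho(r)$ for all $j$: this follows from (\ref{low}) and (ii) for low columns, and from FC for column $1$ if it is not low. By (\ref{trade}), $y\in U$.
\item $r>0$, column $1$ is not low, and $r_1>\rho(r)$. We claim that
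$$y_1\ge\min x^1+\Phi\Big(h,\frac{r_1}{2n}\Big).$$
This is clear if $A(x^1)-M_1\ge r_1/(2n)$. Otherwise, since $A(x^1)-\min x^1\ge r_1/n$, we have $M_1-\min x^1>r_1/(2n)$. Then
$$y_1\ge G(M_1,\min x^1)\ge\frac{M_1+\min x^1}2\ge\min x^1+\frac{r_1}{4n},$$
and the claim follows from (i). Take $i$ with $p_i(1)=\min x^1$, and let $\gamma=\Phi(h,\frac{\rho(r)}{2n})>0$. The claim gives $y_1\ge p_i(1)+\gamma$. For $j\ne1$, (\ref{low}), (\ref{far}) and (iii) give $y_j\ge p_i(j)-\omega(\gamma)$. By (\ref{trade}), $y\in U$.\qedhere
\end{itemize}
\end{proof}

We end by applying the results to the two regular families of Section 2.

\begin{coro}\label{yager}
For the Yager reading, the Democratic FCIF is admissible if $q\le1$. If $q>1$, only the Dictatorial FCIFs are admissible.
\end{coro}
\begin{proof}
For $q\le1$ the sets $U$ and $V$ are convex. For $q>1$, a balanced pair satisfies $s^q+(1-s)^q+t^q+(1-t)^q\ge2$, which forces $s,t\in\{0,1\}$. Corollary~\ref{exact} applies.
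\end{proof}

\begin{coro}\label{product}
Consider the product reading at level $\theta\in(0,1)$. For $\theta>3/4$ let $a=\frac12-\sqrt{\theta-3/4}$ and $b=1-a$.
\begin{enumerate}
\item If $\theta<3/4$, there is a continuous and anonymous admissible FCIF that satisfies FSMON. If $\theta\ge3/4$, no admissible FCIF satisfies FSMON.
\item If $\theta\le3/4$, there is an anonymous admissible FCIF.
\item If $3/4<\theta\le3-\sqrt5$, there is an anonymous admissible FCIF iff $n$ is odd. Every such FCIF is the median on $[a,b]^n$.
\item If $\theta>3-\sqrt5$, every admissible FCIF has an agent $d$ with $f^P(j)=p_d(j)$ whenever $p_d(j)\in[a,b]$.
\end{enumerate}
\end{coro}
\begin{proof}
Let $\kappa=1-\theta$. Here $U(s,t)$ means $(1-s)(1-t)\le\kappa$, and $V(s,t)$ means $st\le\kappa$. For $s\in(0,1)$ we thus have $u(s)<1-s<v(s)$ if $s(1-s)<\kappa$. The inequalities are reversed if $s(1-s)>\kappa$, and are equalities if $s(1-s)=\kappa$. The reading is of Type 1 iff $\kappa\ge1/4$.

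For $\kappa<1/4$ the only gap is $[a,b]$, and $\kappa=b(1-b)$. Both $U(a,a,a)$ and $V(b,b,b)$ then say that $b^3\le b(1-b)$. This means $b\le(\sqrt5-1)/2$, that is, $\theta\le3-\sqrt5$. All the claims now follow from the previous results, except that FSMON is impossible at $\theta=3/4$.

Let $\theta=3/4$ and suppose that an admissible FCIF satisfies FSMON. For $c\in[0,0.05]$ and $s\in[0.4,0.6]$ put
$$u_c(s)=1-\frac1{4(1-c)(1-s)}\in\Big[\frac14,1\Big],\qquad\psi_c(s)=\frac1{4u_c(s)}.$$
We apply these maps to columns entry by entry. For $x\in[0.4,0.6]^n$, the profile with columns $x,u_c(x),c\one,\zero,\ldots,\zero$ is in $\mathbf P_R$, so $f_2(u_c(x))\ge u_c(f_1(x))$. Since $V(\psi_c(x_i),u_c(x_i))$ for all $i$, Lemma~\ref{basic}(a) gives
\begin{equation}\label{sub}
f_1(\psi_c(x))\le\psi_c(f_1(x)).
\end{equation}

Pass to the scale $\xi=2s-1$. Then (\ref{sub}) holds for entries in $[-\frac15,\frac15]$, and $\psi_c=\psi_0\circ T_c$, where
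$$\psi_0(\xi)=\frac{\xi}{1-2\xi},\qquad T_c(\xi)=\xi+c(1-\xi).$$
These maps are increasing on the range considered. The map $\psi_0$ fixes $0$, and otherwise subtracts $2$ from $1/\xi$.

Let $B(\ell,r)$ be the value of $f_1$ at $(r,\ell,\ldots,\ell)$ in this scale. By FSMON, $\ell<B(\ell,r)<r$ when $\ell<r$. So $B(-\frac1{10},0)=-\frac1{10+K}$ for some $K>0$. Iterating (\ref{sub}) with $c=0$ gives $B(-\frac1m,0)\le-\frac1{m+K}$ for every even $m\ge10$. For even $m\ge20$ and $c=\frac1{m+1}$,
$$T_c\Big(-\frac1m\Big)=0,\qquad T_c(0)=\frac1{m+1},\qquad T_c\Big(-\frac1{m+K}\Big)=\frac K{(m+1)(m+K)}.$$
Apply (\ref{sub}) once with this $c$, and then $(m-6)/2$ times with $c=0$. We obtain
$$B\Big(0,\frac15\Big)\le\Big(\frac{(m+1)(m+K)}K-m+4\Big)^{-1}.$$
Letting $m\to\infty$ gives $B(0,\frac15)\le0$, a contradiction.
\end{proof}

\begin{exa}
At $\theta=0.76$, a society of $100$ agents has no anonymous admissible FCIF. A society of $101$ has some, and all of them return the median when the opinions about an agent lie between $0.4$ and $0.6$. At $\theta=0.91$, every admissible FCIF copies the opinion of a fixed agent whenever it lies between $0.1$ and $0.9$.
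\end{exa}

\section{Conclusion}
Whether degrees of membership remove the K-R dictator depends on how ``somebody'' is read. For symmetric and monotone readings, under Independence and Fuzzy Consensus, it is enough to know what two or three partial members can establish together. This determines whether a weak dictator can be avoided and, together with the parity of $n$, whether anonymity is possible.

For regular readings, balanced pairs say more. On an interval of degrees that belong to no balanced pair, averaging is impossible and a committee decides. The Dictatorial FCIFs are the only admissible ones exactly when no intermediate degree belongs to a balanced pair. If every intermediate degree has more than one partner, an anonymous aggregator can respond to every opinion.

Theorem~\ref{strong} does not cover the borderline case in which $u\le v$, with equality at some intermediate degree. Both answers occur there: FSMON is possible for the \L ukasiewicz reading, and impossible for the product reading at level $3/4$. We leave a general criterion for this case open.

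\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alcantud, J.C.R. and de Andr\'es Calle, R. (2017). The problem of collective identity in a fuzzy environment. {\em Fuzzy Sets and Systems} 315.
\item Alcantud, J.C.R., D\'iaz, S. and Montes, S. (2019). Liberalism and dictatorship in the problem of fuzzy classification. {\em International Journal of Approximate Reasoning} 110, 82--95.
\item Dokow, E. and Holzman, R. (2010). Aggregation of non-binary evaluations. {\em Advances in Applied Mathematics} 45.
\item Duddy, C. and Piggins, A. (2013). Many-valued judgment aggregation: characterizing the possibility/impossibility boundary. {\em Journal of Economic Theory} 148, 793--805.
\item Fioravanti, F. (2024). Fuzzy classification aggregation. arXiv:2402.17620.
\item Fioravanti, F., Kurata, L. and Stamatis, V. (2026). Classification aggregation with multiple memberships. arXiv:2611.02984.
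\item Fioravanti, F. and Tohm\'e, F. (2022). Fuzzy group identification problems. {\em Fuzzy Sets and Systems} 434, 159--171. arXiv:1912.05540.
\item Fung, L.W. and Fu, K.S. (1975). An axiomatic approach to rational decision making in a fuzzy environment. In {\em Fuzzy Sets and Their Applications to Cognitive and Decision Processes}, Academic Press.
\item Kasher, A. and Rubinstein, A. (1997). On the question ``Who is a J?'': a social choice approach. {\em Logique et Analyse} 160, 385--395.
\item Kirousis, L., Kolaitis, P.G. and Livieratos, J. (2015). Aggregation of votes with multiple positions on each issue. arXiv:1505.07737.
\item Marichal, J.-L. and Mesiar, R. (2009). Meaningful aggregation functions mapping ordinal scales into an ordinal scale: a state of the art. arXiv:0903.2434.
\item Moulin, H. (1980). On strategy-proofness and single peakedness. {\em Public Choice} 35, 437--455.
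\item Saporiti, A. (2011). A proof for `Who is a J' impossibility theorem. Economics Discussion Paper EDP-1117, University of Manchester.
\item Szegedy, M. and Xu, Y. (2015). Impossibility theorems and the universal algebraic toolkit. arXiv:1506.01315.
\end{list}
\end{document}
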